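# A short proof of the recovery guarantee for SeMPIHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** SeMPIHT recovers a tensor of low multilinear rank by alternating gradient steps with sequential truncations of the modal unfoldings. Goulart and Favier bounded its error under a restricted isometry condition. We give a short proof of their theorem, for both of their step size rules, which needs no auxiliary lemma. Once the gradient step is projected onto a suitable subspace, a single inequality bounds all $P$ truncation errors, and these errors are mutually orthogonal. The argument also lowers the factor $2^P$ in the contraction rate to $1+\sqrt P$. For unit step size, the resulting isometry condition is asymptotically optimal as the tensor order $P$ grows.

**Key words.** low-rank tensor recovery, multilinear rank, iterative hard thresholding, sequentially truncated HOSVD, restricted isometry constant

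**AMS subject classifications.** 15A69, 65F55, 94A12

## 1. Introduction

We study the reconstruction of a tensor $\mathcal X^\star\in\mathbb R^{N_1\times\cdots\times N_P}$, with $P\ge3$, from measurements
$$\mathbf y=\mathscr A(\mathcal X^\star)+\mathbf e\in\mathbb R^M,$$
where $\mathscr A$ is linear and $\mathbf e$ is an arbitrary error. We write $\mathcal X_{\langle p\rangle}$ for the mode-$p$ unfolding of $\mathcal X$, whose columns are the mode-$p$ fibers. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm, and $\dagger$ marks an adjoint. Given $\mathbf r=(R_1,\dots,R_P)$, estimates are sought in
$$\mathcal L_{\mathbf r}=\{\mathcal X:\operatorname{rank}\mathcal X_{\langle p\rangle}\le R_p,\ p=1,\dots,P\}.$$
The tensor $\mathcal X^\star$ need not lie in this set. We fix a best approximation $\mathcal X^\star_{\mathbf r}\in\mathcal L_{\mathbf r}$ of it and put
$$\boldsymbol\eta=\mathscr A(\mathcal X^\star-\mathcal X^\star_{\mathbf r})+\mathbf e,\qquad\text{so that}\qquad \mathbf y=\mathscr A(\mathcal X^\star_{\mathbf r})+\boldsymbol\eta .$$

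### 1.1. Overview of earlier work

For sparse vectors [1, 6] and low-rank matrices [7], the analysis of iterative hard thresholding (IHT) uses the fact that thresholding returns a best approximation. The practical thresholding operators for $\mathcal L_{\mathbf r}$ are optimal only up to a factor $\sqrt P$ [11], and this factor is tight [5]. Optimality up to a constant does not by itself make IHT converge [9].

Several approaches work around this obstacle. Rauhut, Schneider, and Stojanac [10] assume an additional inequality along the iterates. Chen, Raskutti, and Yuan [3] threshold at a rank larger than that of the target. Cai et al. [2] project the gradient onto a tangent space and start near the solution.

Goulart and Favier [8] threshold by *sequentially optimal modal projections* (SeMP), that is, by the sequentially truncated higher-order SVD of [11]. For the resulting algorithm, SeMPIHT, they obtain a global error bound from a condition on one restricted isometry constant (RIC) [8, Th. 5]. Their proof, inspired by [12], is the only earlier proof of this bound known to us.

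### 1.2. Contributions and organization

We derive [8, Th. 5] from a one-step estimate whose proof uses only the Eckart–Young theorem and elementary linear algebra. The estimate is stronger than the theorem requires. For $P=3$ and unit step size, it relaxes the admissible RIC from $1/8$ to $1/(1+\sqrt3)\approx0.366$.

Section 2 describes the algorithm. Section 3 states the results and compares the two proofs, and section 4 concludes. The whole proof is in Appendix A. Appendix B, on which the proof does not depend, gives two examples concerning the hypotheses.

## 2. The SeMPIHT algorithm

### 2.1. The SeMP operator

SeMP visits the modes in a prescribed order, which we write here as $1,\dots,P$. It maps a tensor $\mathcal V$ to
$$\mathcal S_{\mathbf r}(\mathcal V)=\Pi_P\cdots\Pi_1\mathcal V .$$
Here $\Pi_q$ projects every mode-$q$ fiber orthogonally onto the span $S_q$ of $R_q$ leading left singular vectors of $(\Pi_{q-1}\cdots\Pi_1\mathcal V)_{\langle q\rangle}$. Ties are broken arbitrarily.

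Once $\mathcal V$ is fixed, the $\Pi_q$ are linear orthogonal projectors of the tensor space. They commute, since they act on different modes. They raise the rank of no unfolding, since they act on each unfolding by left or right matrix multiplication. In particular, each $\Pi_q$ maps $\mathcal L_{\mathbf r}$ into itself, and $\mathcal S_{\mathbf r}(\mathcal V)\in\mathcal L_{\mathbf r}$.

By the Eckart–Young theorem [4], an SVD truncated to $R$ terms is a nearest matrix of rank at most $R$ in the Frobenius norm. Thus, for $\mathcal W=\Pi_{q-1}\cdots\Pi_1\mathcal V$,
$$\|\mathcal W-\Pi_q\mathcal W\|\le\|\mathcal W-\mathcal Y\|\qquad\text{for all }\mathcal Y\in\mathcal L_{\mathbf r}.\tag{1}$$

### 2.2. Iterates and step sizes

SeMPIHT computes
$$\mathcal X_k=\mathcal S_{\mathbf r}\big(\mathcal X_{k-1}+\mu_k\mathscr A^\dagger(\mathbf y-\mathscr A(\mathcal X_{k-1}))\big),\tag{2}$$
with either $\mu_k=1$ or the normalized step size of [10],
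$$\mu_k=\|\mathcal G_k\|^2/\|\mathscr A(\mathcal G_k)\|^2.\tag{3}$$
The tensor $\mathcal G_k$ is obtained by applying the $P$ projectors of iteration $k-1$ to $\mathscr A^\dagger(\mathbf y-\mathscr A(\mathcal X_{k-1}))$. For $k=1$, one uses the projectors onto the modal subspaces of $\mathcal X_0$. If $\mathcal G_k=0$, we read (3) as $\mu_k=1$.

## 3. Theoretical recovery results

Fix any ordering of the modes, and let $p$ be the one projected first. Let $\delta$ be the RIC of order $\bar{\mathbf r}_p=(N_1,\dots,N_{p-1},3R_p,N_{p+1},\dots,N_P)$, that is, the least number such that
$$(1-\delta)\|\mathcal X\|^2\le\|\mathscr A(\mathcal X)\|^2\le(1+\delta)\|\mathcal X\|^2\qquad\text{for all }\mathcal X\in\mathcal L_{\bar{\mathbf r}_p}.\tag{4}$$

We assume that $\operatorname{rank}(\mathcal X_0)_{\langle p\rangle}\le R_p$, as holds for $\mathcal X_0=0$ and for every other point of $\mathcal L_{\mathbf r}$. The proof in [8] uses this assumption tacitly, and the theorem is false without it (see Appendix B.1). For an unrestricted $\mathcal X_0$, the results apply with $\mathcal X_1$ as the starting point.

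**Theorem 1** (performance bound of SeMPIHT [8, Th. 5]). *Assume one of the following:*

(i) *$\mu_k=1$ for all $k$, and $\delta<2^{-P}$;*

(ii) *$\mu_k$ is given by (3), and $\delta<1/(2^{P+1}+1)$.*

*Put $\xi=\sup_k2^P(|1-\mu_k|+\mu_k\delta)$, which is $2^P\delta$ in case* (i). *Then $\xi<1$ and, for every $k$,*
$$\|\mathcal X_k-\mathcal X^\star_{\mathbf r}\|\le\xi^k\|\mathcal X_0-\mathcal X^\star_{\mathbf r}\|+\frac{2^P\sqrt{1+\delta}}{1-\xi}\,\|\boldsymbol\eta\|.\tag{5}$$

We obtain it from the following estimate.

**Theorem 2** (one-step bound). *For any step size $\mu_k>0$, the iteration (2) satisfies*
$$\|\mathcal X_k-\mathcal X^\star_{\mathbf r}\|\le(1+\sqrt P)\Big[(|1-\mu_k|+\mu_k\delta)\,\|\mathcal X_{k-1}-\mathcal X^\star_{\mathbf r}\|+\mu_k\sqrt{1+\delta}\,\|\boldsymbol\eta\|\Big].\tag{6}$$

Both theorems are proved in Appendix A.

**Corollary 3.** *Case* (i) *of Theorem 1 remains true with $2^P$ replaced throughout by $1+\sqrt P$. In particular, if $\mu_k=1$, $\delta<1/(1+\sqrt P)$, $\mathcal X^\star\in\mathcal L_{\mathbf r}$, and $\mathbf e=\mathbf 0$, then $\mathcal X_k$ converges linearly to $\mathcal X^\star$.*

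*Proof.* Iterate (6) with $\mu_k=1$. ∎

The threshold $1/(1+\sqrt P)$ cannot be raised above $1/\sqrt{1+P}$ (see Appendix B.2).

### 3.1. Comparison with the previous proof

The proof in [8] begins with two lemmas on restricted isometries. It bounds the error after the first truncation by a matrix IHT argument. A second argument then shows that each further truncation at most doubles this error, which produces the factor $2^P$.

We never estimate the distance from an intermediate tensor to the target. We project the target along with the iterate and use it as the competitor in (1). All $P$ truncation errors are then bounded by one number, and that number is estimated directly from (4).

The smaller constant also settles a detail in case (ii). The one-step noise term carries a factor $\mu_k$, which may exceed $1$ and is omitted in the final summation in [8]. Here it is absorbed by the gap between $1+\sqrt P$ and $2^P$.

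The ingredients have precedents. Restricting the gradient step to a small subspace goes back to the analysis of sparse IHT [1, 6]. Our subspace, and its use for the first mode, come from [8], which follows [7]. The orthogonality of the truncation errors is due to [11], where it underlies the factor $\sqrt P$. A factor $1+\sqrt P$ arises in the same way in the local analysis of [2], whose algorithm projects the gradient explicitly. Our observation is that SeMPIHT needs no such modification: a projection inserted only in the analysis leaves every truncation unchanged, so the argument of [11] can be run inside the subspace.

## 4. Conclusions

The recovery guarantee for SeMPIHT follows from one inequality applied to each mode, together with Pythagoras' theorem. For unit step size, this proof also determines the admissible RIC up to a factor tending to $1$ as $P$ grows. The order $\bar{\mathbf r}_p$ of the RIC is the same as in [8], so the question raised there, whether an order proportional to $\mathbf r$ suffices, is not addressed.

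## Appendix A. Proof of the main result

*Proof of Theorem 2.* Number the modes in the order of projection, so that $p=1$. Put $\mathcal Z=\mathcal X^\star_{\mathbf r}$ and $\mathcal D=\mathcal X_{k-1}-\mathcal Z$. The argument of $\mathcal S_{\mathbf r}$ in (2) is
$$\mathcal V=\mathcal Z+\mathcal D+\mu_k\mathscr A^\dagger(\boldsymbol\eta-\mathscr A(\mathcal D)).$$
Let $\Pi_q$ and $S_q$ be the projectors and subspaces that SeMP computes from $\mathcal V$.

Let $U$ be the space of tensors whose mode-1 fibers lie in the sum of $S_1$ and the column spaces of $\mathcal Z_{\langle1\rangle}$ and $(\mathcal X_{k-1})_{\langle1\rangle}$. This sum has dimension at most $3R_1$, so $U\subset\mathcal L_{\bar{\mathbf r}_1}$. Moreover, $U$ contains $\mathcal Z$, $\mathcal D$, and the range of $\Pi_1$. With $\mathscr P_U$ the orthogonal projector onto $U$, define
$$\mathcal V_0=\mathscr P_U\mathcal V,\qquad\mathcal V_q=\Pi_q\mathcal V_{q-1},\qquad\varepsilon=\|\mathcal V_0-\mathcal Z\|.$$
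Since $\Pi_1\mathscr P_U=\Pi_1$, the tensors $\mathcal V_1,\dots,\mathcal V_P$ are the successive truncations of $\mathcal V$, and $\mathcal V_P=\mathcal X_k$.

For $q=1,\dots,P$, apply (1) with $\mathcal Y=\Pi_{q-1}\cdots\Pi_1\mathcal Z\in\mathcal L_{\mathbf r}$:
$$\|\mathcal V_{q-1}-\mathcal V_q\|\le\|\mathcal V_{q-1}-\mathcal Y\|=\|\Pi_{q-1}\cdots\Pi_1(\mathcal V_0-\mathcal Z)\|\le\varepsilon .$$
For $q=1$, (1) gives the first inequality with $\mathcal V$ in place of $\mathcal V_0$. Passing to $\mathcal V_0$ lowers both squared distances by $\|\mathcal V-\mathcal V_0\|^2$, because $\mathcal V_1,\mathcal Z\in U$.

The difference $\mathcal V_{q-1}-\mathcal V_q$ lies in the kernel of $\Pi_q$. All later differences lie in its range, since the projectors commute. The $P$ differences are therefore mutually orthogonal, and
$$\|\mathcal X_k-\mathcal Z\|\le\|\mathcal V_P-\mathcal V_0\|+\varepsilon\le(1+\sqrt P)\,\varepsilon.\tag{7}$$

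Finally, let $\mathscr B:U\to\mathbb R^M$ be the restriction of $\mathscr A$. Then $\mathscr B^\dagger=\mathscr P_U\mathscr A^\dagger$, so
$$\mathcal V_0-\mathcal Z=(I_U-\mu_k\mathscr B^\dagger\mathscr B)\,\mathcal D+\mu_k\mathscr B^\dagger\boldsymbol\eta .$$
By (4), the eigenvalues of the self-adjoint operator $\mathscr B^\dagger\mathscr B$ lie in $[1-\delta,1+\delta]$. Hence $\varepsilon\le(|1-\mu_k|+\mu_k\delta)\|\mathcal D\|+\mu_k\sqrt{1+\delta}\,\|\boldsymbol\eta\|$, and (7) gives (6). ∎

*Proof of Theorem 1.* In case (i), $\xi=2^P\delta<1$. In case (ii), applying (4) to $\mathcal G_k$ gives $|1/\mu_k-1|\le\delta$. Thus $\mu_k\le1/(1-\delta)$ and $|1-\mu_k|\le\mu_k\delta$, so $\xi\le2^{P+1}\delta/(1-\delta)<1$.

In both cases $\mu_k\le2$. As $2(1+\sqrt P)\le2^P$ for $P\ge3$, (6) implies
$$\|\mathcal X_k-\mathcal X^\star_{\mathbf r}\|\le\xi\,\|\mathcal X_{k-1}-\mathcal X^\star_{\mathbf r}\|+2^P\sqrt{1+\delta}\,\|\boldsymbol\eta\|.$$
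Iterating and summing the geometric series gives (5). ∎

## Appendix B. Two examples

Both examples have $\mu_k=1$, no measurement error, and the ordering $1,\dots,P$. Let $\mathbf u_n$ be the canonical basis vectors. If $\mathcal K$ is $N^{-1/2}$ times a sum of $N$ distinct tensors $\mathbf u_n^{\otimes P}$, then $\|\mathcal K\|=1$ and $\mathcal K_{\langle1\rangle}$ has spectral norm $N^{-1/2}$. Consequently,
$$\langle\mathcal K,\mathcal X\rangle^2\le\frac sN\,\|\mathcal X\|^2\qquad\text{whenever }\operatorname{rank}\mathcal X_{\langle1\rangle}\le s.\tag{8}$$

### B.1. The starting point cannot be arbitrary

Let all dimensions equal $N>9\cdot4^P$, let $\mathbf r=(1,\dots,1)$, and put $\mathcal K=N^{-1/2}\sum_{n=1}^N\mathbf u_n^{\otimes P}$. Let $\mathscr A$ return the inner products with an orthonormal basis of $\mathcal K^\perp$. By (8), $\delta\le3/N<2^{-P}$.

Take $\mathcal X^\star=\mathbf u_1^{\otimes P}$ and $\mathcal X_0=\mathcal X^\star+\mathcal K$. The residual vanishes, so $\mathcal X_1=\mathcal S_{\mathbf r}(\mathcal X_0)=(1+N^{-1/2})\mathcal X^\star$. Then
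$$\|\mathcal X_1-\mathcal X^\star\|=N^{-1/2}>3\cdot2^P/N\ge\xi\,\|\mathcal X_0-\mathcal X^\star\|,$$
and (5) fails at $k=1$.

### B.2. The threshold cannot exceed $1/\sqrt{1+P}$

We turn the worst-case tensor of Fahrbach and Ghadiri [5, sec. 4] into a spurious fixed point. Let all dimensions equal $N+4$, let $\mathbf r=(3,\dots,3)$, and fix $a>1$. Let $\mathcal W_{ij}$ be the sum of $P$ elementary tensors, the $q$th of which has $\mathbf u_i$ in position $q$ and $\mathbf u_j$ in all other positions. Put
$$\mathcal E=a\,\mathbf u_1^{\otimes P},\qquad\mathcal X^\star=a\,\mathcal W_{32}+\mathcal W_{43},\qquad\mathcal X_0=a\,\mathcal W_{32}+\mathcal E .$$
Both $\mathcal X^\star$ and $\mathcal X_0$ belong to $\mathcal L_{\mathbf r}$.

The positions of any two nonzero entries of $\mathcal X^\star+\mathcal E$ differ in at least two indices. Every unfolding therefore has orthogonal rows, and this remains true when entries are deleted. When SeMP reaches mode $q$, rows 1, 2, and 3 have norm at least $a$, row 4 has norm $1$, and the other rows vanish. The truncation thus deletes exactly the $q$th term of $\mathcal W_{43}$. Hence $\mathcal S_{\mathbf r}(\mathcal X^\star+\mathcal E)=\mathcal X_0$.

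Let $\mathcal D=\mathcal X_0-\mathcal X^\star$ and $t=\|\mathcal E\|/\|\mathcal D\|=a/\sqrt{a^2+P}$. Let $\mathscr Q$ be the reflection of the plane spanned by $\mathcal D$ and $\mathcal E$ that sends $t\mathcal D$ to $\mathcal E$, extended by zero on the orthogonal complement. The tensor $\mathcal K=N^{-1/2}\sum_{n=5}^{N+4}\mathbf u_n^{\otimes P}$ is orthogonal to this plane. Therefore
$$I-t\mathscr Q-\langle\mathcal K,\cdot\rangle\,\mathcal K$$
is positive semidefinite with a one-dimensional kernel. It equals $\mathscr A^\dagger\mathscr A$ for some $\mathscr A$ with $M=(N+4)^P-1$, and (8) gives $\delta\le t+9/N$.

The gradient step sends $\mathcal X_0$ to $\mathcal X_0-\mathscr A^\dagger\mathscr A(\mathcal D)=\mathcal X^\star+\mathcal E$. It follows that $\mathcal X_k=\mathcal X_0\ne\mathcal X^\star$ for all $k$. As $a\downarrow1$ and $N\to\infty$, the bound $t+9/N$ tends to $1/\sqrt{1+P}$.

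## References

[1] T. Blumensath and M. E. Davies, *Iterative hard thresholding for compressed sensing*, Appl. Comput. Harmon. Anal., 27 (2009), pp. 265–274.

[2] J.-F. Cai, L. Miao, Y. Wang, and Y. Xian, *Provable Near-Optimal Low-Multilinear-Rank Tensor Recovery*, preprint, arXiv:2007.08904, 2020.

[3] H. Chen, G. Raskutti, and M. Yuan, *Non-convex projected gradient descent for generalized low-rank tensor regression*, J. Mach. Learn. Res., 20 (2019), pp. 1–37.

[4] C. Eckart and G. Young, *The approximation of one matrix by another of lower rank*, Psychometrika, 1 (1936), pp. 211–218.

[5] M. Fahrbach and M. Ghadiri, *A Tight Lower Bound for the Approximation Guarantee of Higher-Order Singular Value Decomposition*, preprint, arXiv:2508.06693, 2025.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser/Springer, New York, 2013.

[7] D. Goldfarb and S. Ma, *Convergence of fixed-point continuation algorithms for matrix rank minimization*, Found. Comput. Math., 11 (2011), pp. 183–210.

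[8] J. H. de M. Goulart and G. Favier, *Low-rank tensor recovery using sequentially optimal modal projections in iterative hard thresholding (SeMPIHT)*, SIAM J. Sci. Comput., 39 (2017), pp. A860–A889.

[9] C. Hegde, P. Indyk, and L. Schmidt, *Approximation Algorithms for Model-Based Compressive Sensing*, preprint, arXiv:1406.1579, 2014.

[10] H. Rauhut, R. Schneider, and Ž. Stojanac, *Low rank tensor recovery via iterative hard thresholding*, Linear Algebra Appl., 523 (2017), pp. 220–262.

[11] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012), pp. A1027–A1052.

[12] M. Zhang, L. Yang, and Z.-H. Huang, *Minimum n-rank approximation via iterative hard thresholding*, Appl. Math. Comput., 256 (2015), pp. 860–875.
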